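# Deep networks with polynomial activations either linearize or blow up

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed number of gradient steps, a deep polynomial network has a finite large-width limit at every output scale $\gamma$ between the kernel scaling $\gamma=n^{-1/2}$ and the feature-learning scaling $\gamma=1$. We determine what happens when training continues. For an activation of degree $r\ge2$, at any depth, there is a transition at $\gamma_c=(\log n)^{-(r-1)/2}$. Below it, gradient descent converges and behaves as a linear model for all time. Above it, the loss exceeds every power of $n$ within $O(\log\log n)$ steps, provided the step sizes carry an arbitrarily small random perturbation. In the infinite-width feature-learning limit itself, the loss diverges at least doubly exponentially for almost every learning rate schedule.

## 1 Introduction

One reason to study corrections to the infinite-width kernel is the hope that they lead from linear models to networks that learn features. Polynomial activations are a natural testing ground, because their Gaussian averages can be computed exactly. Aitken and Gur-Ari [2] used this to prove, for deep polynomial networks, the bound on correlation functions conjectured by Dyer and Gur-Ari [6].

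A single parameter connects the two regimes. Let $f_\theta$ be the width-$n$ network of [2], and train it with square loss on inputs $x_1,\dots,x_N$ and labels $\gamma\sqrt n\,y_a$. Writing $F_a=\sqrt n\,f_\theta(x_a)$, gradient descent takes the form

$$
\theta_{t+1}=\theta_t+\gamma\eta_t X(\theta_t),\qquad X=\sum_a e_a\nabla F_a,\qquad e_a=y_a-\frac{F_a}{\gamma n}. \tag{1}
$$

The normalized loss is $\mathcal L_t=\frac12|e_t|^2$. The choice $\gamma=n^{-1/2}$ gives the Neural Tangent Kernel (NTK) scaling [10]. The choice $\gamma=1$ is equivalent to the maximal update parametrization ($\mu$P) [17].

**Review of the power counting.** For fixed $t$, the residual $e_t$ is a polynomial in $e_0$ and in contractions of derivative tensors of $f_\theta$ whose cluster graphs are trees. A tree with $s\ge2$ tensors enters with a factor $(\gamma\sqrt n)^{s-2}$. The theorem of [2] bounds its size by $O(n^{1-s/2})$, so each tree contributes $O(\gamma^{s-2})$. This suggests that training linearizes whenever $\gamma\to0$, and that a small fixed $\gamma$ gives a weakly nonlinear model that learns features.

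**Our contribution.** We show that both suggestions fail, and we locate the actual boundary of the linear regime. Finely tuned step sizes can halt training altogether (see Section 2.1), so we perturb them.

**Definition 1.** A *jittered schedule* with base rates $\bar\eta_t>0$ and jitter $\sigma\in(0,1)$ consists of steps $\eta_t$ uniform on $[(1-\sigma)\bar\eta_t,\bar\eta_t]$, independent of each other and of the initialization.

Throughout, the network has $L\ge2$ hidden layers, and its activation is any polynomial of degree $r\ge2$. The data are fixed and nondegenerate in the sense of Section 2. We write $\Theta$ for the infinite-width NTK. "With high probability" means with probability tending to one as $n\to\infty$.

**Theorem 1.** *Use a jittered schedule with a constant base rate $\bar\eta<2/\lambda_{\max}(\Theta)$. Let $n^{-1/2}\le\gamma\le1$ and $\gamma_c=(\log n)^{-(r-1)/2}$.*

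1. *If $\gamma/\gamma_c\to0$, then with high probability $|e_t|\le\rho^t|e_0|$ for all $t$, where $\rho<1$ is a constant. The following tend to zero in probability, uniformly in $t$: the change of the NTK, the root-mean-square change of the features in each layer, and $e_t-\prod_{s<t}(I-\eta_s\Theta)e_0$.*
2. *If $\gamma/\gamma_c\to\infty$, then there is a deterministic step $T=\log_r\log n+O(1)$ such that $\log\mathcal L_T/\log n\to\infty$ in probability.*

For fixed $\gamma$, fixed $t$ and fixed steps, $\mathcal L_t$ has a finite deterministic limit $\mathcal L_t^\infty$ as $n\to\infty$ [17]. Our second result concerns this limit.

**Theorem 2.** *Fix $\gamma\in(0,1]$ and any jittered schedule with $\sum_t r^{-t}\log_+(1/\bar\eta_t)<\infty$. Almost surely,*

$$
\liminf_{t\to\infty}\frac{\log\mathcal L^\infty_t}{t\,r^t}\ \ge\ \log r .
$$

The hypothesis allows arbitrarily small rates, warm-up, and polynomial or exponential decay. None of these makes the infinitely wide network trainable.

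**Related work.** The output scale as a control on linearization was studied in [5], and a phase diagram for two-layer ReLU networks appears in [12]. The deep feature-learning limit was constructed for a fixed number of steps by Yang and Hu [17], and described by field-theoretic methods in [4]. For polynomial networks, Muça Cirone, Hamdan and Salvi [13] develop a genus expansion at initialization, and Wen et al. [15] analyze hyperparameter transfer in $\mu$P at a fixed horizon. The theorems of [2, 13, 15, 17] do not address horizons that grow with width, or the long-time behavior of the limit.

Several ingredients have precedents. Hutzenthaler, Jentzen and Kloeden [9] showed that doubly exponential growth on rare Gaussian events makes Euler schemes with superlinear coefficients diverge. Glasgow, Wu and Bruna [7, §5.3] observe that rare neurons can dominate a shallow mean-field limit. Growth of individual homogeneous neurons is central to [11]. Our proof of linearization uses the dynamical cavity, or leave-one-out, method [1, 3]. To our knowledge, the threshold at arbitrary depth and the divergence of the limiting loss are new.

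## 2 Theoretical results

We fix notation, illustrate the mechanism, and then prove the theorems. Two lemmas are proved in Appendix B.

**Notation.** The parameters $U\in\mathbb R^{n\times d}$, $W^2,\dots,W^L\in\mathbb R^{n\times n}$ and $V\in\mathbb R^n$ start as independent standard Gaussians. The activation $\phi$ has leading coefficient $\phi_r$. With $J^\ell=W^\ell/\sqrt n$, the forward and backward passes are

$$
\begin{aligned}
z^1_a&=Ux_a/\sqrt d, & h^\ell_a&=\phi(z^\ell_a), & z^{\ell+1}_a&=J^{\ell+1}h^\ell_a,\\
b^L_a&=V, & g^\ell_a&=\phi'(z^\ell_a)\odot b^\ell_a, & b^\ell_a&=(J^{\ell+1})^{T}g^{\ell+1}_a ,
\end{aligned}
$$

and $F_a=V\cdot h^L_a$. We call $z,h,b,g$ the *signals*. The blocks of $\nabla F_a$ are $h_a^L$, $g^\ell_a(h^{\ell-1}_a)^T/\sqrt n$ and $g^1_ax_a^T/\sqrt d$. The NTK is the matrix $\nabla F_a\cdot\nabla F_{a'}/n$.

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|v\|_p=(\frac1n\sum_i|v_i|^p)^{1/p}$. Positive constants $c,C$ are independent of $n$ and may change from line to line.

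The limiting kernels start from $\Theta^1_{aa'}=\Sigma^1_{aa'}=x_a\cdot x_{a'}/d$. With $Z\sim\mathcal N(0,\Sigma^\ell)$, they satisfy

$$
\Sigma^{\ell+1}_{aa'}=\mathbb E\,\phi(Z_a)\phi(Z_{a'}),\qquad
\Theta^{\ell+1}_{aa'}=\Sigma^{\ell+1}_{aa'}+\Theta^\ell_{aa'}\,\mathbb E\,\phi'(Z_a)\phi'(Z_{a'}),
$$

and $\Theta=\Theta^{L+1}$.

The data are *nondegenerate* if the inputs are nonzero, $y\neq0$, and $\Sigma^L\succ0$. Projection onto the top Hermite component gives $\Sigma^{\ell+1}\succeq r!\,\phi_r^2(\Sigma^\ell)^{\odot r}$. Hence $\Sigma^L\succ0$ whenever the tensors $x_a^{\otimes r^{L-1}}$ are linearly independent. The same inequality shows that $\Sigma^L\succ0$ implies $\Theta^L\succ0$ and $\Theta\succ0$.

### 2.1 Examples

**Monomial activation.** For illustration, take one hidden layer, $\phi(z)=z^2$, and the single input $x=1$. With $\alpha_t=\gamma\eta_t$, each neuron evolves by

$$
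V\mapsto V+\alpha_te_tU^2,\qquad U\mapsto U+2\alpha_te_tVU .
$$

On the invariant line $U=\sqrt2\,V$ this reads $V\mapsto V+2\alpha_te_tV^2$. After $T$ steps we obtain a polynomial of degree $k=2^T$ in the initial value. If the steps and residuals are of order one, its leading coefficient is roughly $(c\gamma)^k$.

A fraction $e^{-O(k)}$ of neurons start at size $\sqrt k$, and the leading term takes them to size $(c\gamma\sqrt k)^k$. Such neurons exist as long as $k\lesssim\log n$. This suggests the threshold $\gamma\sqrt{\log n}\asymp1$.

**An exceptional schedule.** With one example and small fixed $\gamma$, the limiting residual after one step is $(1-\eta_0\Theta)y+O(\gamma)$. It vanishes for some $\eta_0$ near $1/\Theta$, and training then stops. Thus Theorem 2 cannot hold for every schedule.

**Intuition.** In a deep network, growing neurons alter the residual and the kernels that drive them, so their trajectories are hard to follow. We avoid following them. A polynomial evaluated at a random step size is rarely much smaller than any one of its terms. Applied at every step, this bounds the loss from below by a single Taylor coefficient at initialization.

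The full trajectory has degree growing faster than $r^T$. The coefficients we select have degree only $O(r^T)$, so the total cost is $C^{r^T}$. The Gaussian tail eventually overcomes this cost.

### 2.2 Main result

Both divergence statements follow from one bound at finite width. Define a weighted mean $\eta_*$ of the base rates by

$$
\log\eta_*=(r-1)\sum_{t\ge0}r^{-t-1}\log\min(\bar\eta_t,1).
$$

**Theorem 3.** *There are constants $c,C$, depending only on $\phi$, $L$ and the data, with the following property. Let $(\log n)^{-r}\le\gamma\le1$, let $0<\delta<1$, and let $T\ge1$ satisfy $r^T\le c\log n$. For every jittered schedule, with probability at least $1-\delta-o(1)$,*

$$
\mathcal L_T\ \ge\ \Big[c\,(\sigma\delta)^C\,(\gamma\eta_*)^{2/(r-1)}\,r^T\Big]^{r^T}. \tag{2}
$$

*The $o(1)$ is uniform in $\gamma$, $\delta$, $T$ and the schedule.*

The first ingredient is an inequality of Remez type.

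**Lemma 1.** *Let $P(u)=\sum_j a_ju^j$ have degree at most $m$, and let $u$ be uniform on $[(1-\sigma)\bar u,\bar u]$ with $0<\sigma\le1$. For each $j$, with probability at least $1-\delta$,*

$$|P(u)|\ge(\sigma\delta/24)^m|a_j|\,\bar u^{\,j}.$$

*Proof.* Rescale so that $\bar u=1$, and factor

$$P(u)=a\prod_{|\zeta|\le2}(u-\zeta)\prod_{|\zeta|>2}(1-u/\zeta).$$

Then $|a_j|\le3^m|a|$, and the second product has modulus at least $2^{-m}$ on $[0,1]$. By Pólya's theorem [14], a monic polynomial of degree $m'$ has modulus less than $\varepsilon^{m'}$ on a real set of length at most $4\varepsilon$. Apply this to the first product with $\varepsilon=\sigma\delta/4$. ∎

**Coefficients.** Fix $T$, and put $k=r^T$ and $k_t=r^{T-1-t}$. For a neuron $i$ in the last hidden layer, define polynomials in $\theta$ by backward recursion:

$$
P^i_T(\theta)=V_i,\qquad P^i_t(\theta)=\text{coefficient of }\alpha^{k_t}\text{ in }P^i_{t+1}\big(\theta+\alpha X(\theta)\big). \tag{3}
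$$

Then $P^i_{T-1}$ is the $V_i$-component of $X$. Also, $P^i_0(\theta_0)$ is the coefficient of $\prod_t\alpha_t^{k_t}$ in $V_i(\theta_T)$, where $\alpha_t=\gamma\eta_t$. Each step of (3) raises the degree by at most $k_t\deg X$, so

$$
\deg P^i_t\le Cr^{T-t}. \tag{4}
$$

**A single neuron.** For $\omega=(v,z)\in\mathbb R\times\mathbb R^N$, let

$$
\Psi(\omega)=\phi_r\,v\sum_ay_az_a^r,\qquad \Phi(\omega)=\big(\partial_v\Psi,\ \Theta^L\nabla_z\Psi\big).
$$

The polynomial $\Psi$ is nonzero and odd in $v$. It therefore has a positive maximum on the ellipsoid $v^2+z\cdot(\Theta^L)^{-1}z=1$. Rescaling a maximizer gives $\omega_*=(v_*,z_*)$ with

$$
\Phi(\omega_*)=\lambda\omega_*,\qquad\lambda>0,\qquad v_*\ne0,\qquad v_*^2+z_*\cdot(\Sigma^L)^{-1}z_*=1 .
$$

Let $\mathbf n\in\mathbb R^{1+n}$ be the unit vector in the direction of

$$
\Big(v_*,\ n^{-1/2}\sum_a\big[(\Sigma^L)^{-1}z_*\big]_a\,h_a^{L-1}\Big),
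$$

computed at initialization. Put $G_i=\mathbf n\cdot(V_i,W^L_i)$, where $W^L_i$ is the $i$th row of $W^L$. Since $\mathbf n$ depends only on lower layers, the $G_i$ are independent standard Gaussians.

Write $\theta^i[G]$ for the initialization with the coordinate $G_i$ replaced by $G$. Let $A_i$ be the coefficient of $G^k$ in $P_0^i(\theta^i[G])$. The line $\theta^i[\cdot]$, and hence $A_i$, is independent of $G_i$.

**Lemma 2.** *There is $c>0$ such that $\Pr(|A_i|\ge c^k)=1-o(1)$, uniformly for $k\le c\log n$ and $(\log n)^{-r}\le\gamma\le1$.*

The idea is that $A_i$ can be computed from any convenient complex values of $G$ and $\alpha_t$. We choose values for which one neuron moves under $\Phi$ while the rest of the network responds linearly.

*Proof (Theorem 3).* Condition on the past and apply Lemma 1 to step $t$, with failure probability $\delta2^{-t-1}$. By (3) and (4),

$$
|P^i_{t+1}(\theta_{t+1})|\ge(c\,\sigma\delta2^{-t})^{Cr^{T-t}}(\gamma\bar\eta_t)^{k_t}\,|P^i_t(\theta_t)| .
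$$

Since $\sum_t t\,r^{-t}<\infty$, the following holds with probability at least $1-\delta$, for every given $\theta_0$:

$$
|P^i_{T-1}(\theta_{T-1})|\ge(c\,\sigma\delta)^{Ck}\,|P^i_0(\theta_0)|\prod_{t\le T-2}(\gamma\bar\eta_t)^{k_t}. \tag{5}
$$

Call neuron $i$ *good* if (5) holds and $|P_0^i(\theta_0)|\ge(c\delta)^{Ck}k^{k/2}$.

Let $\pi$ be the density of the uniform law on $[0,\sqrt k]$ with respect to the standard Gaussian law, so that $\pi\le3e^{k/2}$. Under the measure tilted by $\pi(G_i)$, the variable $G_i$ is uniform and remains independent of $\theta^i[\cdot]$ and of the steps. Apply Lemma 2, and then Lemma 1 in the variable $G_i$. This gives

$$
\mathbb E\big[\pi(G_i)\mathbf 1\{i\text{ is not good}\}\big]\le2\delta+o(1).
$$

By Markov's inequality, $\frac1n\sum_i\pi(G_i)\mathbf 1\{i\text{ is not good}\}\le\frac14$ with probability at least $1-8\delta-o(1)$. By Chebyshev's inequality and $k\le c\log n$, we have $\frac1n\sum_i\pi(G_i)\ge\frac34$ with high probability. On these two events, at least a fraction $e^{-k/2}/6$ of the neurons are good. Therefore

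$$
\frac1n|X(\theta_{T-1})|^2\ge(c\,\sigma\delta)^{Ck}\,k^k\prod_{t\le T-2}(\gamma\bar\eta_t)^{2k_t}.
$$

Finally, $\mathcal L_T$ is a polynomial of bounded degree in $\eta_{T-1}$, with linear coefficient $-|X(\theta_{T-1})|^2/n$. By Lemma 1, with probability at least $1-\delta$,

$$
\mathcal L_T\ge(c\,\sigma\delta)^C\,\bar\eta_{T-1}\,|X(\theta_{T-1})|^2/n .
$$

We have $\bar\eta_{T-1}\ge(\gamma\min(\bar\eta_{T-1},1))^2$ and $\prod_{t<T}(\gamma\min(\bar\eta_t,1))^{k_t}\ge(\gamma\eta_*)^{k/(r-1)}$. Replacing $\delta$ by $\delta/9$ proves (2). ∎

*Proof (Theorem 2).* The hypothesis says that $\eta_*>0$. Letting $n\to\infty$ at fixed $T$ shows that $\mathcal L_T^\infty$ satisfies (2) with probability at least $1-\delta$. Take $\delta=(T+1)^{-2}$. By the Borel–Cantelli lemma, almost surely

$$\log\mathcal L_T^\infty\ge r^T(T\log r-C\log T)$$

for all large $T$. ∎

For the linear regime, extend $\theta_t$ to real $t$ by linear interpolation, and set $\beta=\max(\gamma,n^{-1/4})$.

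**Lemma 3.** *Suppose $\gamma/\gamma_c\to0$, and let the steps be deterministic and lie in a fixed compact subinterval of $(0,2/\lambda_{\max}(\Theta))$. Fix constants $E$ and $C_0$. With high probability, uniformly in the schedule, either $|e_0|>E$ or every signal $v$ satisfies $\|v_t-v_0\|_2\le C\beta$ for all real $t\le C_0\log n$.*

*Proof (Theorem 1).* For part 2, take the largest $T$ allowed in Theorem 3. Then $r^T\asymp\log n$. For each fixed $\delta$, the bracket in (2) is of order $(\gamma/\gamma_c)^{2/(r-1)}$, which tends to infinity.

For part 1, condition on the schedule. As long as all signals are within $o(1)$ of their initial values in $\|\cdot\|_2$, we have $|\nabla F_a(\theta_t)-\nabla F_a(\theta_0)|=o(\sqrt n)$. Integrating along one step then gives

$$
e_{t+1}=\big(I-\eta_t\Theta+o(1)\big)e_t,\qquad |e_t|\le\rho^t|e_0| . \tag{6}
$$

Since $e_0$ is bounded in probability, Lemma 3 establishes (6) up to time $C_0\log n$.

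The signals are $n^C$-Lipschitz on the ball $|\theta|\le Cn$. Choose $C_0$ large. The remaining displacement, which is at most $C\sqrt n\,\rho^{C_0\log n}|e_0|$, then changes the signals by $o(1)$. By induction, (6) holds for all time. All the assertions of part 1 follow. ∎

**Stochastic gradient descent.** Theorems 2 and 3 also hold when step $t$ uses a single example, in any fixed order, provided all $y_a$ and all $\Theta^L_{aa'}$ are nonzero. In the proof, restrict $X$ and $\Psi$ at step $t$ to that example, and take any normalized $\omega_*$ with nonzero coordinates. Each coordinate of $\Phi$ is now a nonzero monomial, so the leading coefficient computed in Appendix B.1 again has modulus at least $c^k$. In the last application of Lemma 1, use the loss on the last example.

## 3 Discussion

For deep polynomial networks, the linear regime extends from $\gamma=n^{-1/2}$ to within a power of $\log n$ of the feature-learning scale. It ends there in an explosion of the loss. Fixed-order correlation functions cannot detect this boundary, because the terms responsible contain about $\log n$ derivative tensors.

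There are two further consequences. First, a stable learning rate does not transfer across widths for these networks in $\mu$P. At $\gamma=1$, Theorem 3 gives a superpolynomial loss for every constant base rate $\bar\eta\gg(\log n)^{-(r-1)/2}$.

Second, Taylor truncation, proposed in [2] as a route to analytic activations, changes the long-time behavior qualitatively. For tanh, the bounds $\|V_{t+1}-V_t\|_1\le\gamma\eta_t\sum_a|e_{t,a}|$ and $|e_a|\le|y_a|+\|V\|_1/\gamma$ show that the loss grows at most exponentially under bounded steps. Every nonlinear truncation of tanh falls under Theorem 2.

We have not treated the window $\gamma\asymp\gamma_c$, gradient flow, or adaptive optimizers. The divergence proofs require jitter, so they leave exactly constant step sizes open. At finite width we do not follow the trajectory after the loss has become superpolynomial.

## References

[1] E. Agoritsas, G. Biroli, P. Urbani, F. Zamponi. Out-of-equilibrium dynamical mean-field equations for the perceptron model. *J. Phys. A*, 2018.

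[2] K. Aitken, G. Gur-Ari. On the asymptotics of wide networks with polynomial activations. arXiv:2006.06687.

[3] Z. Bao, Q. Han, X. Xu. A leave-one-out approach to approximate message passing. Preprint, 2023.

[4] B. Bordelon, C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. NeurIPS, 2022.

[5] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[6] E. Dyer, G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. arXiv:1909.11304.

[7] M. Glasgow, D. Wu, J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.

[8] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

[9] M. Hutzenthaler, A. Jentzen, P. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A*, 2011.

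[10] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[11] D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. arXiv:2506.06489.

[12] T. Luo, Z.-Q. J. Xu, Z. Ma, Y. Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. arXiv:2007.07497.

[13] N. Muça Cirone, J. Hamdan, C. Salvi. Genus expansion for non-linear random matrix ensembles with applications to neural networks. arXiv:2407.08459.

[14] G. Pólya. Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete. *Sitzungsber. Preuss. Akad. Wiss.*, 1928.

[15] G. G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.

[16] G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685.

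[17] G. Yang, E. J. Hu. Feature learning in infinite-width neural networks. arXiv:2011.14522.

## Appendix A. Review of previous work

We use four known facts.

**(A1) Basic vectors.** Start from the constant vector and finitely many independent standard Gaussian vectors. Apply a fixed finite sequence of coordinatewise products and multiplications by independent $\mathcal N(0,1/n)$ matrices or their transposes. Matrices may be reused, and all dimensions are $n(1+o(1))$. Call the result a *basic vector*. All its empirical moments converge to finite limits [16, Theorem 2.10 and Appendix F]. Hence, with high probability, $\|v\|_p=O(1)$ for fixed $p$ and $\|v\|_\infty\le n^{o(1)}$.

**(A2) Initial kernels.** At every depth, the initial NTK has variance $O(1/n)$ [2, Corollary 1], and its mean is a polynomial in $1/n$. It is therefore within $n^{-1/4}$ of its limit with high probability. The same holds for $h^\ell_a\cdot h^\ell_{a'}/n$, by Chebyshev's inequality applied layer by layer. Also, $F_a/\sqrt n$ is bounded in probability, and $\|J^\ell\|\le3$ with high probability.

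**(A3) Gaussian concentration.** Let $p,q$ be independent $\mathcal N(0,I/n)$ vectors, and let $Q$ be an independent matrix with $O(n)$ rows. By Gaussian tails and the Hanson–Wright inequality [8], with probability $1-n^{-\omega(1)}$,

$$
\|Qp\|_\infty,\quad |p^TQq|,\quad \Big|p^TQp-\tfrac1n\operatorname{tr}Q\Big|\ \le\ \|Q\|\,\frac{\log^2n}{\sqrt n},
$$

whenever these expressions are defined. Passing to an Auerbach basis makes the bounds uniform over an independent linear space of matrices of bounded dimension.

**(A4) Hölder's inequality.** Let $\|Q\|_{S_p}=(\frac1n\operatorname{tr}|Q|^p)^{1/p}$. Then $\|QQ'\|_{S_p}\le\|Q\|_{S_{p'}}\|Q'\|_{S_{p''}}$ when $1/p=1/p'+1/p''$, and $\frac1n|\operatorname{tr}Q|\le\|Q\|_{S_1}$.

## Appendix B. Theoretical results

In this appendix we allow complex parameters, and we allow additive sources in $z^\ell$ and $b^\ell$ as extra parameters. For $\Lambda\ge2$, call a parameter point *$\Lambda$-tame* if all $\|J^\ell\|$ and all entries of all $z_a^\ell,b_a^\ell$ are at most $\Lambda$ in modulus.

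**Lemma 4.** *Let $\theta$ be $\Lambda$-tame, let $|\Delta|\le\Lambda$, and let $v$ be a signal or $\nabla F_a$.*

*(a) The derivative satisfies $\|Dv(\theta)\|\le\Lambda^C$, and $\theta+\Delta$ is $\Lambda^C$-tame.*

*(b) If all $\|Dz_a^\ell\,\Delta\|_4$ and $\|Db_a^\ell\,\Delta\|_4$ are at most $\Lambda n^{-1/2}$, then*

$$|v(\theta+\Delta)-v(\theta)-Dv(\theta)\Delta|\le\Lambda^Cn^{-1/2}.$$

*Proof.* Induct along the forward and backward passes. The operations are coordinatewise polynomials and the bilinear maps $Wh/\sqrt n$, $W^Tg/\sqrt n$ and $gh^T/\sqrt n$. Signals have Euclidean norm at most $\Lambda^C\sqrt n$, so each operation sends increments of size $\Lambda^C$ to increments of size $\Lambda^{C'}$. The same bounds hold for derivatives. This proves (a).

For (b), the second-order term of each bilinear map carries a factor $n^{-1/2}$. The higher-order terms of coordinatewise operations are controlled by $|u\odot u'|\le\sqrt n\,\|u\|_4\|u'\|_4$ and $\|u\|_4\le n^{-1/4}|u|$. ∎

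### B.1 Proof of Lemma 2

Let $\tilde\theta$ consist of all parameters except $V_i$, and set

$$
\mathcal F_a=\sum_{j\ne i}V_jh^L_{a,j},\qquad \mathcal G_a=W^L_i\cdot h_a^{L-1}=\sqrt n\,z^L_{a,i}.
$$

Both are networks, and $F_a=\mathcal F_a+V_i\,\phi(\mathcal G_a/\sqrt n)$. Equation (1) gives

$$
\tilde\theta_{t+1}=\tilde\theta_t+\sum_a\big(\mu_{t,a}\nabla\mathcal F_a+\nu_{t,a}\nabla\mathcal G_a\big)(\tilde\theta_t), \tag{7}
$$

with $\mu_{t,a}=\alpha_te_{t,a}$ and $\nu_{t,a}=\mu_{t,a}\,g^L_{t,a,i}/\sqrt n$. Replacing $G_i$ by $G$ acts on $\tilde\theta$ as a preliminary step $W_i^L\mapsto W_i^L+\sum_a\nu_{-1,a}h_a^{L-1}$.

**Step 1: small controls.** Regard $\mu,\nu$ as arbitrary complex controls whose moduli sum to $m\le n^{-1/5}$. Let $\hat\Sigma$ and $\hat\Theta$ be the initial Gram matrices of the vectors $h_a^{L-1}/\sqrt n$ and $\nabla\mathcal G_a/\sqrt n$. We claim that with high probability, simultaneously for all such controls and all $t$,

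$$
\begin{aligned}
\mathcal F(\tilde\theta_t)&=\mathcal F_{\rm init}+O\big(n^{1+o(1)}m+1\big),\\
\mathcal G(\tilde\theta_t)&=\mathcal G_{\rm init}+n\hat\Sigma\nu_{-1}+n\hat\Theta\sum_{0\le s<t}\nu_s+O\Big(n^{1+o(1)}\Big(m^2+\sum_s|\mu_s|\Big)+1\Big).
\end{aligned} \tag{8}
$$

Expand the signals of both networks in the controls. The term of total order $j$ is a combination of finitely many basic vectors, with weights at most $n^{o(1)}m^j$. The list of vectors depends on $j$ but not on $t$. This follows by induction on $j$ and along the passes, because the order-$j$ part of $J_t-J_0$ is a sum of controls times order-$(j-1)$ parts of matrices $gh^T/n$. The other parameters behave in the same way.

Truncate at order $20$, and call the resulting parameters $\hat\theta_t$. By (A1), the truncated signals have entries at most $n^{o(1)}$. They satisfy the forward and backward equations at $\hat\theta_t$ up to a Euclidean error $n^{-3}$. Thus $\hat\theta_t$ is $n^{o(1)}$-tame and satisfies the time-summed form of (7) up to $n^{-2}$. By Lemma 4(a) and induction on $t$,

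$$
|\tilde\theta_t-\hat\theta_t|\le n^{-2}+n^{o(1)}m\max_{s<t}|\tilde\theta_s-\hat\theta_s|\le2n^{-2}.
$$

The order-$j$ terms of $\mathcal F$ and $\mathcal G$ are $O(n^{1+o(1)}m^j)$. Computing the first-order terms gives (8).

**Step 2: one large neuron.** Set $M=n^{2/(3r+1)}$, so that

$$
M\le n^{2/7},\qquad M^r\ge n^{4/7},\qquad M^{r+1}\le n^{6/7}.
$$

Run (1) from $\theta^i[G]$ with complex values on the torus

$$
|G|=M,\qquad|\alpha_t|=c_02^{-t}M^{1-r},
$$

where $c_0$ is a small constant. Let $\omega_t=(V_i,(z^L_{a,i})_a)$ at step $t$. We show by induction that, for a small constant $\kappa>0$,

$$
|\omega_t|\le2M|\omega_*|,\qquad|e_t-y|\le n^{-\kappa}. \tag{9}
$$

If (9) holds before time $t$, then $\sum_s|\mu_s|\le CM^{1-r}$ and $m\le CM/\sqrt n\le n^{-1/5}$. By (A2), $\hat\Sigma$ and $\hat\Theta$ are within $n^{-1/4}$ of $\Sigma^L$ and $\Theta^L$. The definition of $\mathbf n$ then shows that the preliminary shift moves the neuron to $G\omega_*+O(Mn^{-\kappa})$.

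Divide the second line of (8) by $\sqrt n$, and use the exact update of $V_i$. The lower-degree terms of $\phi$ contribute $O(1)$ in total. We obtain

$$
\omega_t=G\omega_*+\sum_{s<t}\alpha_s\Phi(\omega_s)+O(Mn^{-\kappa}). \tag{10}
$$

For small $c_0$, this proves the first bound in (9). The first line of (8) now gives $|F_a|\le n^{7/8}$. Since $\gamma\ge(\log n)^{-r}$, this proves the second bound.

Without its error term, (10) has the solution $\zeta_t\omega_*$, where

$$\zeta_0=G,\qquad\zeta_{t+1}=\zeta_t+\lambda\alpha_t\zeta_t^r.$$

On the ball in (9), the map $\Phi$ is $CM^{r-1}$-Lipschitz, and $\sum_s|\alpha_s|\,CM^{r-1}\le\frac12$. Therefore, uniformly on the torus,

$$
|V_i(\theta_T)-\zeta_Tv_*|\le CMn^{-\kappa}.
$$

**Step 3: extracting the coefficient.** The top-degree term of $\zeta_T$ in $G$ is $G^k\prod_t(\lambda\alpha_t)^{k_t}$. Since $(r-1)\sum_tk_t=k-1$, the powers of $M$ cancel in Cauchy's estimate:

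$$
\big|A_i-v_*\lambda^{(k-1)/(r-1)}\big|\le CM^{1-k}n^{-\kappa}\prod_t\big(c_02^{-t}M^{1-r}\big)^{-k_t}\le C^kn^{-\kappa}.
$$

For $k\le c\log n$, the right side is less than half the modulus of the main term. ∎

### B.2 Proof of Lemma 3

Put $R=\sqrt{\log n}$, so that $\beta R^{r-1}\to0$. We work on the event $|e_0|\le E$. A non-integer time is treated as a shortened final step.

**Step 1: initialization.** For a neuron $i$ in any layer, let $w_i=1+\max_a(|z_{a,i}|+|b_{a,i}|)$ at time zero. Let $\tau_a^\ell=\frac1n\operatorname{tr}(\partial g_a^\ell/\partial z_a^\ell)$, where the derivative includes the dependence through higher layers. With high probability, at time zero,

$$
\max_iw_i\le CR,\qquad\|w\|_p\le Cp\ \text{ for all }p\ge1,\qquad|\tau^\ell_a|\le n^{-1/3}. \tag{11}
$$

Indeed, the entries of $z^\ell_a$ are conditionally independent Gaussians of bounded variance. For the backward pass, condition on the forward pass of input $a$ and on the higher layers. This gives

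$$
b^\ell_a=\tilde J^Tg^{\ell+1}_a+h_a^\ell\,\frac{(z_a^{\ell+1}-\tilde Jh^\ell_a)\cdot g_a^{\ell+1}}{|h_a^\ell|^2},
$$

where $\tilde J$ is a copy of $J^{\ell+1}$ independent of the conditioning. The numerator is linear in $V$, with a coefficient vector of norm at most $n^{1/2+o(1)}$. The denominator is at least $cn$. So the second term is $o(1)$ entrywise, and the first again has conditionally independent Gaussian entries.

The Gaussian maximum bound and the law of large numbers for exponential moments give the first two bounds in (11). For the third, $\tau_a^\ell$ is a linear functional of $V$ of norm at most $R^C/\sqrt n$.

**Step 2: cavity networks.** Fix a neuron $i$ in layer $\ell$. Let $p$ and $q$ be its incoming row of $J^\ell$ and its outgoing column of $J^{\ell+1}$. Let $\vartheta$ be the parameters not attached to it.

Delete the neuron and add a source $u$ to $z^{\ell+1}_a$. In the resulting network, define

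$$
\mathcal N_a(\vartheta,\mathbf u)=V\cdot h^L_a+u'\cdot h_a^{\ell-1},\qquad\mathbf u=(u,u').
$$

At $\mathbf u=(q\,h_{a,i},\,p\,g_{a,i})$, all remaining signals agree with those of the full network, and

$$
\nabla_\vartheta F_a=\nabla_\vartheta\mathcal N_a,\qquad z_{a,i}=p\cdot\nabla_{u'}\mathcal N_a,\qquad b_{a,i}=q\cdot\nabla_u\mathcal N_a . \tag{12}
$$

Also $|F_a-\mathcal N_a|\le|z_{a,i}g_{a,i}|+|b_{a,i}h_{a,i}|$. For $\ell=1$ we omit $p$ and $u'$. For $\ell=L$ we omit $q$ and $u$.

Bars will denote the trajectory obtained by training $\mathcal N_a(\vartheta,0)$ according to (1). It is independent of $(p_0,q_0)$. Let $\mathcal H_{t,a}$ be the Hessian of $\mathcal N_a$ at $(\bar\vartheta_t,0)$, with superscripts marking its blocks.

Every matrix applied to $p_0$ or $q_0$ below is a function of this trajectory. These matrices lie in $O(\log^2n)$ spaces of bounded dimension, because they are polynomials of bounded degree in the fractional part of $t$. We may therefore assume (A3) for all of them and for all neurons.

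For each unit time interval and each $a$, project $\sqrt n\,p_0$ onto the span of the vectors $\bar h^{\ell-1}_{t,a}-\bar h^{\ell-1}_{0,a}$ over that interval. Do the same with $\sqrt n\,q_0$ and $\bar g^{\ell+1}$. Let $\xi_i$ be the largest norm obtained. It is a maximum of $O(\log n)$ norms of Gaussian vectors of bounded dimension. Hence, with high probability,

$$
\max_i\xi_i\le CR,\qquad\|\xi\|_{16}\le\log\log n .
$$

**Step 3: the bootstrap.** Fix a large constant $K$. Let $t^*\le C_0\log n$ be maximal such that, for all $t\le t^*$, all neurons and all $a$,

$$
|z_{t,a,i}-z_{0,a,i}|+|b_{t,a,i}-b_{0,a,i}|\le K\beta\,(w_i^r+\xi_i). \tag{13}
$$

We will replace $K$ by a constant independent of $K$, for all large $n$. Continuity then forces $t^*=C_0\log n$.

Since $\beta R^{r-1}\to0$, (13) implies $|z_{t,a,i}|,|b_{t,a,i}|\le2w_i$. It also gives $\|v_t-v_0\|_8\le C\varepsilon$ for every signal $v$, where $\varepsilon=K\beta\log\log n$. Thus (6) holds up to time $t^*$, and $\|J_t-J_0\|\le C\beta$.

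We next remove the factor $K\log\log n$. Set

$$
\theta'_t=\sum_{s<t}\sum_a\gamma\eta_se_{s,a}\nabla F_a(\theta_0),\qquad v'_t=Dv(\theta_0)\theta'_t,\qquad v''_t=v_t-v_0-v'_t .
$$

Then $|\theta_t-\theta_0-\theta'_t|\le C\varepsilon^2\sqrt n$. By (A1), $\|v'_t\|_8\le C\beta$, so $\|v''_t\|_8\le C\varepsilon$.

Induction along the passes gives $\|v''_t\|_2\le C\varepsilon^{1+c}$ for some $c>0$. A matrix multiplication preserves such a bound, up to an added $C\varepsilon^2$. A coordinatewise operation replaces $c$ by $c/3$, by (11), Hölder's inequality, and $\|v''\|_4\le\|v''\|_2^{1/3}\|v''\|_8^{2/3}$. Since $\varepsilon^{1+c}=o(\beta)$, we conclude that

$$
\|v_t-v_0\|_2\le C\beta\qquad(t\le t^*), \tag{14}
$$

with $C$ independent of $K$.

**Step 4: linear response.** Let $\Delta_t=\vartheta_t-\bar\vartheta_t$ and $\mathbf u_{t,a}=(q_0h_{t,a,i},\,p_0g_{t,a,i})$. Define $\Delta^{\rm lin}$ by $\Delta^{\rm lin}_0=0$ and

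$$
\Delta^{\rm lin}_{t+1}=\mathcal M_t\Delta_t^{\rm lin}+\gamma\eta_t\sum_a\bar e_{t,a}\mathcal H^{\vartheta\mathbf u}_{t,a}\mathbf u_{t,a}, \tag{15}
$$

where

$$
\mathcal M_t=I-\frac{\eta_t}{n}\sum_a\nabla_\vartheta\bar{\mathcal N}_a(\nabla_\vartheta\bar{\mathcal N}_a)^T+\gamma\eta_t\sum_a\bar e_{t,a}\mathcal H^{\vartheta\vartheta}_{t,a}.
$$

We prove the following by induction up to time $t^*$:

- cavity and true signals differ by at most $1$ entrywise, and by at most $n^{-1/3}$ in $\|\cdot\|_2$;
- $\gamma|e_t-\bar e_t|\le n^{-1/3}$;
- $\Delta_t$ satisfies (15) up to an error $n^{-2/5}$.

Suppose these hold at earlier integer times $s$. The cavity NTK is then $\Theta+o(1)$, so the first two terms of $\mathcal M_s$ together have norm at most one. Lemma 4(a) gives $\|\mathcal M_s\|\le1+R^C(\rho^s+n^{-1/3})$. Every time-ordered product of these matrices therefore has norm at most

$$
\exp\big(C(\log\log n)^2\big)\le\Lambda:=\exp\big((\log\log n)^3\big)=n^{o(1)}.
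$$

It follows that $|\Delta_t^{\rm lin}|\le\Lambda^2$ and $|\Delta_t-\Delta_t^{\rm lin}|\le n^{-1/3}$. The updates of the deleted weights give $|p_t-p_0|+|q_t-q_0|\le R^C/\sqrt n$.

The cavity point at time $t$ is thus within $\Lambda^C$ of a tame point, and so is $\Lambda^C$-tame. By (A3), the first-order changes of its signals in the direction $(\Delta_t^{\rm lin},\mathbf u_{t,a})$ have entries at most $\Lambda^C/\sqrt n$. The remaining displacement has norm at most $n^{-1/4}$. Hence Lemma 4(b) applies to the full displacement, with remainders $\Lambda^C/\sqrt n$.

By (12) and Taylor's formula,

$$
\gamma(e_{t,a}-\bar e_{t,a})=-\tfrac1n\nabla_\vartheta\bar{\mathcal N}_a\cdot\Delta_t+O(\Lambda^C/n).
$$

Subtracting the two gradient steps gives (15) for $\Delta_t$, with error $\Lambda^C/\sqrt n$. These estimates complete the induction.

Now insert the linear response into (12) and use (A3). The terms bilinear in $p_0$ and $q_0$ are negligible, and we obtain

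$$
\begin{aligned}
z_{t,a,i}&=p_0\cdot\bar h^{\ell-1}_{t,a}+\sum_{s<t,\,a'}S_{ta,sa'}\,g_{s,a',i}+O(n^{-1/4}),\\
b_{t,a,i}&=q_0\cdot\bar g^{\ell+1}_{t,a}+\bar\tau^{\ell+1}_{t,a}h_{t,a,i}+\sum_{s<t,\,a'}S'_{ta,sa'}\,h_{s,a',i}+O(n^{-1/4}).
\end{aligned} \tag{16}
$$

Here

$$
S_{ta,sa'}=\frac{\gamma\eta_s}{n}\Big[e_{s,a'}\,h^{\ell-1}_{t,a}\cdot h^{\ell-1}_{s,a'}+\bar e_{s,a'}\operatorname{tr}\big(\mathcal H^{u'\vartheta}_{t,a}\mathcal M_{t-1}\cdots\mathcal M_{s+1}\mathcal H^{\vartheta u'}_{s,a'}\big)\Big].
$$

The first term comes from $p_t-p_0$. The coefficient $S'$ is given by the same formula with $g^{\ell+1},u$ in place of $h^{\ell-1},u'$.

**Step 5: bounding the response.** Each block of $\mathcal H$ is a bounded sum of products of bounded length. The factors are of two kinds:

- diagonal matrices whose entries are polynomials in the signals;
- operators of bounded norm, namely $J$, coordinate projections, the maps $\delta W\mapsto\delta W\,h/\sqrt n$, $\delta W\mapsto\delta W^Tg/\sqrt n$ and $\delta U\mapsto\delta U\,x/\sqrt d$, and their transposes.

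Every product passes through a space of dimension at most $n$. Thus (11) and (A4) give $\|\mathcal H_{t,a}\|_{S_j}\le Cj^C$ for all $j\ge1$.

In the trace above, replace each $\mathcal M_s$ by $I+\gamma\eta_s\sum_ae_{s,a}\mathcal H_{s,a}^{\vartheta\vartheta}$. Each difference is a bounded matrix of rank at most $N$, plus a matrix of norm at most $R^Cn^{-1/3}$. The normalized trace therefore changes by $o(1)$. Expanding the product and using (A4) bounds it by

$$
o(1)+\sum_{j\ge0}\big(C(j+2)^C\big)^{j+2}\sum_{0\le s_1<\dots<s_j}\rho^{s_1+\dots+s_j}\le C,
$$

because the inner sum is at most $\rho^{j(j-1)/2}(1-\rho)^{-j}$. Consequently,

$$\sum_{s,a'}\big(|S_{ta,sa'}|+|S'_{ta,sa'}|\big)\le C\beta.$$

Finally, $\tau$ is a bounded sum of normalized traces of products of diagonal matrices and the matrices $J,J^T$. Compare $\bar\tau_t$ with its initial value in the full network, one factor at a time. By (11), (14) and Step 4, a difference of diagonal factors has $S_{3/2}$-norm $O(\beta)$. A difference of weight matrices has operator norm $O(\beta)$. Hence $|\bar\tau_{t,a}^{\ell+1}|\le C\beta$.

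Subtract from (16) its value at time zero. By (14) and the definition of $\xi_i$, the Gaussian terms contribute at most $C\beta\xi_i$. All other terms contribute at most $C\beta w_i^r$. For $z$ in the first layer and $b$ in the last, the bound $C\beta w_i^r$ follows directly from (1) and (6).

This proves (13) with a constant independent of $K$. Therefore $t^*=C_0\log n$, and (14) is the assertion of the lemma. ∎
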